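\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Memory Limits for Kernel Approximation on Gaussian Data:\\
Information Gain and the Price of Data Dependence}
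\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory a kernel approximation method must spend on generating features and on storing them.
We allow arbitrary feature maps that keep $G$ nats of information about the data and use data-independent randomness for free.
The features must allow every unit-norm target to be predicted with mean squared error $\eps$.
For the linear kernel and every spectrum $\mu_1\ge\mu_2\ge\cdots$, we prove that a map which emits $R$ nats per example and works on all Gaussian data with that spectrum obeys
\[
R+\frac Gr\ \ge\ \frac12\sum_j\log\Big(1+\frac{\mu_j}{\tau_r}\Big),\qquad \tau_r=\frac{\eps}{1-\eps/\mu_r},
\]
for every $r$ with $\mu_r>\eps$.
A companion inequality bounds the number of real-valued features of a linear model.
For $G=0$ both bounds are attained up to lower-order terms, the first with an unrestricted predictor.
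Thus the information gain and the effective dimension are the exact leading-order costs of data-oblivious features on this family.
We also find the optimal memory for every spectrum and every mini-batch size, up to a logarithmic term and constant factors in memory and error.
Under power-law spectra we find its exact constant for small and for large mini-batches.
The lower bounds transfer to the Gaussian kernel.
On a family of high-dimensional data where $N+1$ principal components suffice, one-bit random Fourier features are within a factor of 40 of the least possible memory at every mini-batch size up to $N$.
\end{abstract}

\section{INTRODUCTION}

Kernel methods are commonly scaled up by mapping each example to a vector of features and fitting a linear model.
The map can be adapted to the data, as in the Nystr\"om method \citep{williams}, or drawn in advance, as with random Fourier features (RFFs) \citep{rahimi07}.
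Adapted maps need fewer features \citep{yang}, but the map itself has to be stored.
\citet{zhang} compared the two approaches by their total memory.
They found that RFFs win, and that low-precision RFFs (LP-RFFs) win by more.

Their comparison leaves the underlying question open: \emph{what is the least memory that any method can use?}
A compressed Nystr\"om map, a learned encoder, or a better quantizer might beat all the methods they tested.
The rank condition that motivates LP-RFFs cannot rule this out.
It counts features rather than bits, and it charges nothing for adapting to the data.

We answer this question, spectrum by spectrum, for two of the three components in their accounting: feature generation and the feature mini-batch.
We consider all methods that store a summary of the data distribution of size $G$ and then map each example to a code of size $R$, or to $m$ real features.
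The maps may be nonlinear, discontinuous, and randomized.
Our lower bounds hold in the worst case over Gaussian data with a prescribed spectrum and unknown mean and eigenvectors.
We prove them for the linear kernel and transfer them to the Gaussian kernel.

\begin{table}[t]
\centering
\caption{The least cost of error $\eps$ on Gaussian data with spectrum $\mu$, where $\tau=\eps/(1-\eps/\mu_1)$. All entries are lower bounds, and are attained up to the remainders in Theorem~\ref{thm:upper}. The second row is classical. Theorem~\ref{thm:lower} proves the first row and bounds the feature-generation memory needed to improve on it.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Feature generation & Real features (linear model) & Nats per example (any model)\\
\midrule
Oblivious ($G=0$) & $d(\tau)=\sum_j \frac{\mu_j}{\mu_j+\tau}$ & $\gamma(\tau)=\frac12\sum_j\log(1+\mu_j/\tau)$\\[4pt]
Unlimited $G$ & $\rho(\eps)=\sum_j(1-\eps/\mu_j)_+$ & $w(\eps)=\frac12\sum_j(\log(\mu_j/\eps))_+$\\
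\bottomrule
\end{tabular}
\end{table}

Our main result (Theorem~\ref{thm:lower}) is a pair of inequalities with no remainder terms and no unspecified constants.
Together with matching constructions, it has three consequences on this family of data.
\begin{enumerate}
\item \emph{Oblivious features have an exact cost.}
To leading order, the best oblivious map needs the effective dimension $d$ in features, or the information gain $\gamma$ in nats per example (Table~\ref{tab}).
These quantities are familiar from upper bounds.
We show that no nonlinear map improves on them by a constant factor.
\item \emph{Data dependence has an exchange rate.}
If $r$ eigenvalues lie well above $\eps$, then each nat saved per example costs at least $r$ nats of feature-generation memory.
Adapting to the data therefore cannot pay off for mini-batches smaller than $r$.
We use this to find the optimal memory at all mini-batch sizes, up to constants and a logarithmic term.
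\item \emph{LP-RFFs can be optimal among all methods.}
For the Gaussian kernel on high-dimensional data with $N$ strong directions, one-bit RFFs with a linear model are optimal up to a universal constant at every mini-batch size up to $N$.
This holds even when kernel PCA needs arbitrarily many times fewer features.
\end{enumerate}

Section~\ref{sec:model} defines the model, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} gives the matching methods.
Section~\ref{sec:revisit} applies both to the choice between adapted and oblivious features.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.
All proofs are in the appendices.

\section{A MODEL OF MEMORY-CONSTRAINED KERNEL APPROXIMATION}
\label{sec:model}

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel on $\RR^D$ and let $P$ be a data distribution.
We write $\Sigma$ for the covariance of $\phi(x)$ and $\mu_1\ge\mu_2\ge\cdots$ for its eigenvalues.
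The functions $d,\gamma,\rho,w$ are defined in Table~\ref{tab}, and $N(\eps)=\#\{j:\mu_j>\eps\}$.
Logarithms are natural, so memory is counted in nats.

\subsection{Memory Utilization}

\begin{definition}
A \emph{method} draws a seed $\omega$ independently of the data and computes a summary $A=A(P,\omega)$ that takes at most $e^G$ values.
It then maps each example $x$ to $z=z(x;A,\omega)$, possibly using fresh randomness for rounding.
\begin{itemize}
\item In an \emph{$m$-feature method}, $z\in\RR^m$, and the class $\cF$ of predictors consists of the affine functions of $z$.
\item In an \emph{$R$-nat method}, $z$ takes at most $e^R$ values, and $\cF$ consists of all functions of $z$.
\end{itemize}
The \emph{memory} of an $R$-nat method at mini-batch size $s$ is $G+sR$.
\end{definition}

For the Nystr\"om method, the summary holds the landmarks and the projection matrix.
For a trained encoder it holds the weights.
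An LP-RFF map with $m$ features of $b$ bits has $G=0$ and $R=mb\log2$.
We do not charge for the seed or for the predictor, and the method may know the spectrum.
These choices only strengthen the lower bounds.

\subsection{Approximation Error}

\begin{definition}
The \emph{error} of a method on $P$ is
\[
\err(P)=\sup_{\|f\|\le1}\ \E_\omega\ \inf_{h\in\cF}\ \E\big[(h(z)-f(x))^2\big],
\]
where $\|f\|$ is the norm in the reproducing kernel Hilbert space (RKHS), and the inner expectation is over $x\sim P$ and the rounding.
\end{definition}

This is the excess risk that remains with unlimited training data.
It therefore lower bounds the worst-case excess risk of every model in $\cF$, however it is trained.
It is also controlled by the quantity $\Delta_1$ of \citet{zhang}.
Let $K$ and $\tilde K$ be the integral operators on $L^2(P)$ of $k(x,x')$ and of $z(x)^Tz(x')$, where any rounding randomness is regarded as part of $x$.

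\begin{proposition}
\label{prop:delta}
If $(1-\Delta_1)(K+\lambda I)\preceq\tilde K+\lambda I$ with $\Delta_1\in[0,1)$, then every $f$ with $\|f\|\le1$ is within squared $L^2(P)$ distance $\lambda\Delta_1/(1-\Delta_1)$ of the span of the features.
\end{proposition}

\section{A LOWER BOUND FOR ALL FEATURE MAPS}
\label{sec:lower}

\subsection{Theoretical Results}

For $\mu_1\ge\dots\ge\mu_D>0$, define
\[
\cG(\mu)=\big\{\cN(v,\,U\diag(\mu)U^T):\ v\in\RR^D,\ U\text{ orthogonal}\big\}.
\]
Until Section~\ref{sec:gauss} we pair this family with the linear kernel $\phi(x)=x$, so that every member has spectrum $\mu$.
Whatever the value of $G$, error $\eps$ on a member of $\cG(\mu)$ requires
\begin{equation}
\label{eq:classical}
m\ge\rho(\eps)\qquad\text{and}\qquad R\ge w(\eps)
\end{equation}
for the two kinds of method, respectively (Appendix~\ref{app:background}).
A limited summary forces stronger bounds.

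\begin{theorem}
\label{thm:lower}
Suppose a method has error at most $\eps>0$ on every member of $\cG(\mu)$.
Let $1\le r\le N(\eps)$ and $\tau_r=\eps/(1-\eps/\mu_r)$.
\begin{enumerate}
\item[(a)] If it is an $R$-nat method, then
\[
R+\frac Gr\ \ge\ \gamma(\tau_r).
\]
\item[(b)] If it is an $m$-feature method, then
\[
\sqrt m+\sqrt{\frac{2G}{r}}\ \ge\ \Big(\sum_{j>r}\frac{\mu_j}{\mu_j+\tau_r}\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

For an oblivious method we can take $r=1$, which gives $R\ge\gamma(\tau_1)$ and $m\ge d(\tau_1)-1$.
Eigenvalues below $\eps$ count in these bounds, although no target requires the corresponding directions to be predicted.
In~\eqref{eq:classical} they do not count at all.

\paragraph{Remark}
Suppose that, for each $P\in\cG(\mu)$, the hypothesis of Proposition~\ref{prop:delta} holds with probability at least $\pi$ over the seed.
Then Theorem~\ref{thm:lower} holds with $\eps=\lambda\Delta_1/(1-\Delta_1)$ and with $G+\log(1/\pi)$ in place of $G$ (Appendix~\ref{app:main}).
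The theorem thus limits $(\Delta_1,\Delta_2)$-spectral approximation for every value of $\Delta_2$.

\subsection{Proof Overview}

We show that features which resolve the top $r$ directions must also resolve the weak ones.
We reveal noisy observations of the example to the predictor until the remaining variance in the top directions equals that of a weak direction $j$.
The example is then isotropic on an $(r+1)$-dimensional subspace, and we are free to rotate our basis for that subspace.

The main step is the choice of this rotation.
We choose it so that, after direction $j$ is revealed, we keep the same bound on the top-direction errors as before.
Its Jacobian then compares two quantities: what an isotropic code would spend on direction $j$, and what the given code spends.
Each nat that the code saves raises the entropy of the basis by $r$ nats.
That entropy starts at most $G$ below its maximum, so the savings over all $j$ total at most $G/r$.
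Appendix~\ref{app:lower} gives the proof.

\section{MATCHING METHODS}
\label{sec:upper}

\subsection{Method Details}

We use three known ideas.
For oblivious real features, we take $z=W\phi(x)$ with a Gaussian matrix $W$.
For oblivious codes, we round $\phi(x)$ to a nearby point of a random point set and keep only a short random label of that point.
For data-dependent features, the seed lists Gaussian matrices, and the summary is the index of one that acts on the data like the top eigenvectors of $\Sigma$.

\subsection{Theoretical Results}

\begin{theorem}
\label{thm:upper}
Let $\phi$ take values in a Euclidean space of any finite dimension, and let $P$ have spectrum $\mu$.
Let $0<\eps<\mu_1$ and $0<\delta<1$.
Put $\tau=\tau_1$, $d=d(\tau)$, $N=N(\eps)$, and $L=2\log(36\tr\Sigma/(\delta^2\eps))$.
There are methods with the following guarantees, in which all implied constants are universal.
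\begin{enumerate}
\item[(a)] $G=0$, $\ m\le d+O(\sqrt{dL}+L)$, and $\err\le\eps$.
\item[(b)] $G=0$, $\ R\le\gamma(\tau)+O(\sqrt{dL}+L)$, and $\err\le(1+\delta)^2\eps$, if $\phi(x)$ is Gaussian.
\item[(c)] $G=O(N\gamma(\eps)/\delta^2+L)$, $\ m\le\lceil\rho(\eps)\rceil$, and $\err\le(1+2\delta)^2\eps$.
\item[(d)] $G$ is as in (c), $\ R\le w(\eps)+\delta N+O(\sqrt{NL}+L)$, and $\err\le(1+2\delta)^2\eps$, if $\phi(x)$ is Gaussian.
\end{enumerate}
In (b) it suffices that $\bar\phi=\phi(x)-\E\phi(x)$ satisfies $\E\langle f,\bar\phi\rangle^4\le3(\tr\Sigma)^2$ for all unit vectors $f$, and
\begin{equation}
\label{eq:lev}
\Prob\big[\bar\phi^T(\Sigma+\tau I)^{-1}\bar\phi>d+2\sqrt{dL}+2L\big]\le e^{-L}.
\end{equation}
\end{theorem}

Since $d\le2\gamma(\tau)$, parts (a) and (b) match Theorem~\ref{thm:lower} to within a factor of $1+o(1)$ whenever $L=o(d)$.
The proof is in Appendix~\ref{app:upper}.

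\subsection{Implementation Considerations}

Parts (a) and (c) use linear models.
Parts (b) and (d) use nonlinear predictors that know the covariance, and parts (b)--(d) use exhaustive search.
Their purpose is to show that the lower bounds are sharp in our model; we do not claim that they are practical.
Corollary~\ref{cor:lprff} gives a setting in which ordinary LP-RFFs with a linear model are already optimal up to a constant.

\section{REVISITING NYSTR\"OM VS.\ RFFS}
\label{sec:revisit}

\subsection{Optimal Memory vs.\ Mini-Batch Size}

Let $M^*(s,\eps)$ be the least memory $G+sR$ of a method with error at most $\eps$ on all of $\cG(\mu)$.
Define
\[
\Psi(s,\eps)=\min\{s,N(\eps)\}\,\gamma(\eps)+s\,w(\eps).
\]

\begin{corollary}[All spectra]
\label{cor:all}
There is a universal constant $C$ such that for all $\mu$, $s\ge1$, and $0<\eps<\mu_1$,
\[
\tfrac12\Psi(s,2\eps)\ \le\ M^*(s,\eps)\ \le\ C\big(\Psi(s,\eps/4)+s\log(e\tr\Sigma/\eps)\big).
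\]
\end{corollary}

The upper bound uses an oblivious method when $s\le N(\eps/2)$ and an adapted one otherwise.
For two standard kinds of spectrum we obtain exact constants.

\begin{corollary}[Power laws]
\label{cor:power}
Let $\mu_j=j^{-\alpha}$ with $\alpha>1$ fixed.
Let $n=\eps^{-1/\alpha}\to\infty$ and $D/n\to\infty$, and put $c_\alpha=(\pi/\alpha)/\sin(\pi/\alpha)$.
The least $m$ and $R$ that give error $\eps$ on $\cG(\mu)$ satisfy
\begin{align*}
m&\sim c_\alpha n, & R&\sim c_\alpha\alpha n/2 &&\text{if } G=o(n^2),\\
m&\sim \alpha n/(\alpha+1), & R&\sim \alpha n/2 &&\text{if } G/n^2\to\infty.
\end{align*}
Moreover, $M^*(s,\eps)\sim c_\alpha\alpha ns/2$ if $s=o(n)$, and $M^*(s,\eps)\sim\alpha ns/2$ if $s/n\to\infty$.
\end{corollary}

For example, when $\alpha=2$, data dependence saves a factor of $\pi/2$ in memory for large mini-batches and nothing for small ones.
The saving can be unbounded when the spectrum has a long tail.

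\begin{corollary}[Strong directions and a long tail]
\label{cor:spiked}
Let $N=N(\eps)\ge1$ and $H=\sum_{j>N}\mu_j/\eps$.
Suppose that $\mu_N/\eps\to\infty$, $\mu_{N+1}/\eps\to0$, and $(N+s)\log(\tr\Sigma/\eps)=o(H)$.
Then
\[
M^*(s,\eps)\sim\min\{s,N\}\,H/2 .
\]
\end{corollary}

Here the optimal method switches from oblivious to adapted at $s=N$.
This shows that the exchange rate $r$ in Theorem~\ref{thm:lower}(a) cannot be improved.

\subsection{The Gaussian Kernel and LP-RFFs}
\label{sec:gauss}

We now take $k(x,x')=\exp(-\|x-x'\|^2/2)$.
In this subsection $\mu$ denotes the spectrum of the data $x$.

\begin{proposition}
\label{prop:gauss}
Let $P\in\cG(\mu)$ and $t=\sum_j\mu_j$.
A method with error $\eps$ on $P$ for the Gaussian kernel has error at most
\[
\eps'=e^{t}\Big(\sqrt\eps+2\big(\mu_1\textstyle\sum_j\mu_j^2\big)^{1/2}\Big)^2
\]
on $P$ for the linear kernel.
The spectrum of the Gaussian kernel on $P$ is within $6t^2$ of $\mu$ in $\ell_1$.
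\end{proposition}

If we scale $\mu$ and $\eps$ by a common factor tending to zero, then $\eps'/\eps\to1$ and $t^2/\eps\to0$.
So Theorem~\ref{thm:lower} holds for the Gaussian kernel, with the same constants, in the limit of large bandwidth.
At a bandwidth comparable to the radius of the data, we obtain the following.

\begin{corollary}[Optimality of one-bit LP-RFFs]
\label{cor:lprff}
Let $\eps\le10^{-5}$ and $1\le N\le1/(12\eps)$.
Let $\mu_1=\dots=\mu_N=6\eps$, and let the other $\mu_j$ be at most $\eps$ and sum to $1/2$.
For the Gaussian kernel on $\cG(\mu)$:
\begin{enumerate}
\item[(a)] the top $N+1$ eigenfunctions of $K$ have error at most $\eps$;
\item[(b)] every method with error at most $\eps$ on the whole family has $G+sR\ge\min\{s,N\}/(28\eps)$;
\item[(c)] $\lceil2/\eps\rceil$ independent one-bit LP-RFFs have error at most $\eps$ with a linear model.
\end{enumerate}
Hence for every $s\le N$, the memory of one-bit LP-RFFs is within a factor of $40$ of the optimum.
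\end{corollary}

When $N\ll1/\eps$, adapted features are far fewer than RFFs.
Yet no way of computing, compressing, or quantizing them saves more than a constant factor in memory for $s\le N$.
This is a version, against all methods, of the contrast between feature counts and memory that \citet{zhang} observed.

\section{RELATED WORK}
\label{sec:related}

\paragraph{Low-Memory Kernel Approximation}
Our memory accounting and the quantity $\Delta_1$ come from \citet{zhang}, who build on \citet{avron}.
\citet{agrawal} compress random features using the data, and \citet{zhang26} derive scaling laws for quantized sketched regression.
These works analyze particular methods.
\citet{hu} study the shortest representation that serves a class of targets under a known distribution, which corresponds to unlimited $G$.

\paragraph{Sketching}
\citet{derezinski} show that the expected residual of a Gaussian sketch is governed by the effective dimension, under a stable-rank condition.
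Theorem~\ref{thm:upper}(a) is a one-sided version of their formula without that condition.
\citet{nelson} and \citet{epperly} prove lower bounds for all oblivious linear embeddings, for subspace embedding and sketched least squares respectively.
Theorem~\ref{thm:lower} covers nonlinear maps, finite precision, and partial knowledge of the data, at every fixed spectrum.
Quadratic memory bounds for streaming regression \citep{dagan} constrain the learner, whereas we constrain only the feature map.

\paragraph{Source Coding}
The rate $w(\eps)$ is reverse water-filling \citep{cover}.
The quantity $\gamma$ is known as the information gain from work on Gaussian process bandits \citep{srinivas}.
\citet{harbuzova} show that the same expression is an achievable rate in a dual problem, where the encoder knows the metric and the decoder does not.
Our summary (Lemma~\ref{lem:summary}) is a matrix version of their random codebook.
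Our oblivious code uses binning \citep{wyner}, analyzed by the Poisson matching argument of \citet{li}.
The revealing step of our lower bound is a discrete form of stochastic localization \citep{eldan}, and the Jacobian we use underlies the angular central Gaussian distribution \citep{tyler}.
To our knowledge, Theorem~\ref{thm:lower} and the rotation that proves it are new.

\section{CONCLUSION}
\label{sec:conclusion}

On Gaussian data with a given spectrum, the information gain and the effective dimension are the leading-order costs of oblivious features.
Improving on them requires feature-generation memory that only large mini-batches can repay.
Two questions remain open.
We have not found the exact constant for power-law spectra when $s$ is proportional to $N(\eps)$.
We also do not know whether linear models on oblivious low-precision features can reach $O(\gamma)$ nats per example for bounded kernels with quickly decaying spectra.

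\appendix

\section{NOTATION AND BACKGROUND}
\label{app:background}

All maps are assumed measurable.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $E_{JJ}$ for the principal submatrix on an index set $J$.
We write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information.
Entropies on spheres and on sets of orthonormal frames are taken relative to the uniform probability measure, so they are at most zero.
We use three standard facts.
\begin{enumerate}
\item[(F1)] Let $g\sim\cN(0,I)$, $0\preceq B\preceq I$, and $b=\tr B$.
Each of the events $g^TBg>b+2\sqrt{bL}+2L$ and $g^TBg<b-2\sqrt{bL}$ has probability at most $e^{-L}$ \citep[Lemma~1]{laurent}.
\item[(F2)] If $\Gamma$ is a standard Gaussian matrix with $N$ columns and $\|B\|\le1$, then $\|B\Gamma\|\le\|B\|_F+\sqrt N+2$ with probability at least $1/2$ \citep[Propositions~10.1 and~10.3]{halko}.
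\item[(F3)] For $Q\succ0$, the map $u\mapsto Q^{1/2}u/\|Q^{1/2}u\|$ is a diffeomorphism of the unit sphere of $\RR^{n}$ with Jacobian $(\det Q)^{1/2}(u^TQu)^{-n/2}$.
\end{enumerate}

\begin{proof}[Proof of~\eqref{eq:classical}]
Let $e_j\le\min\{\mu_j,\eps\}$ be the expected error in predicting the $j$th principal coordinate.
The normalized principal coordinates are orthonormal in $L^2$.
Their squared projections onto the span of $m$ centered features therefore sum to at most $m$, so $m\ge\sum_j(1-e_j/\mu_j)$.
The coordinates are also independent Gaussians, so the rate-distortion bound \citep{cover} gives $R\ge\frac12\sum_j\log(\mu_j/e_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Let $\Pi$ project onto the orthogonal complement of the span of the features.
Since $\Pi\tilde K\Pi=0$, the hypothesis gives $\|\Pi K\Pi\|\le\lambda\Delta_1/(1-\Delta_1)$.
Every $f$ with $\|f\|\le1$ equals $K^{1/2}g$ for some $g$ in the unit ball of $L^2(P)$.
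Hence $\|\Pi f\|_{L^2}^2\le\|\Pi K\Pi\|$.
\end{proof}

\section{PROOF OF THE LOWER BOUND}
\label{app:lower}

\subsection{States}

It suffices to prove Theorem~\ref{thm:lower} in the following variant, for each $\eta>0$.
The example is
\[
x=v+U\xi+\sqrt\eta\,\zeta,\qquad \xi\sim\cN(0,\diag\mu),\quad\zeta\sim\cN(0,I),
\]
with $\xi$ and $\zeta$ independent, and the targets are $a^T\xi$ with $\|a\|\le1$.
Indeed, by the triangle inequality, a method for the original problem solves the variant with spectrum $\mu-\eta$ and error $(\sqrt\eps+\sqrt\eta)^2$.
Letting $\eta\to0$ then gives the theorem.
The noise $\zeta$ only serves to keep error matrices invertible.

Draw $v\sim\cN(0,\sigma^2I)$ and a uniformly random orthogonal matrix $U$, independently.
Let $C=(A,\omega)$, so that $\mathsf I(C;v,U)\le G$.
Put
\[
T=\{1,\dots,r\},\qquad p=\frac1{\tau_r}=\frac1\eps-\frac1{\mu_r},\qquad\psi(t)=\tfrac12\log(1+pt).
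\]

A \emph{state} consists of a $\sigma$-field $\cS$, a random vector $y$, a random orthogonal matrix $O$, and a deterministic vector $\nu\in(0,\infty)^D$.
We require that $C,y,O$ be $\cS$-measurable and that
\[
x=y+O\xi+\sqrt\eta\,\zeta,
\]
where $\xi\sim\cN(0,\diag\nu)$, and $\xi$, $\zeta$, the rounding randomness, and $\cS$ are independent.
The vector $\xi$ changes from state to state, while $x$ and $z$ do not.
The initial state has $\cS=\sigma(C,v,U)$ and $(y,O,\nu)=(v,U,\mu)$.

The \emph{error matrix} $E$ and the \emph{entropy} $\Phi$ of a state are defined by
\[
a^TEa=\inf_{h\in\cF}\E\big[(a^T\xi-h(z))^2\mid\cS\big],\qquad\Phi=\mathsf h(y,O\mid C).
\]
For both kinds of method, $\cF$ is a finite-dimensional linear space containing the constants.
So $E$ is the Gram matrix of the residuals of $\xi_1,\dots,\xi_D$ after projection onto the square-integrable members of $\cF$.
It is a function of $(C,y,O)$.
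It satisfies $\diag(\nu_i\eta/(\nu_i+\eta))\preceq E\preceq\diag\nu$, since the left side is the error when $x$ itself is known.

We maintain the invariant
\begin{equation}
\label{eq:inv}
\E[E_{TT}]\ \preceq\ \diag\Big(\frac{\nu_i}{1+p\nu_i}\Big)_{i\in T}.
\end{equation}
It holds initially, because $\E[E]\preceq\eps I$ and $\eps=\mu_r/(1+p\mu_r)\le\mu_i/(1+p\mu_i)$ for $i\le r$.

\subsection{Revealing Part of the Example}

Let $0<\nu'\le\nu$ coordinatewise, and let $\Lambda=\diag(1/\nu_i'-1/\nu_i)$.
A \emph{reveal} adds to $\cS$ the observation $o=\Lambda^{1/2}\xi+g$, where $g\sim\cN(0,I)$ is fresh.
The vector $\xi'=\xi-\E[\xi\mid o]$ has law $\cN(0,\diag\nu')$ and is independent of $(\cS,o)$.
We thus obtain a new state, with $y'=y+O\,\E[\xi\mid o]$, the same $O$, and variances $\nu'$.
We call $\mathsf I(z;o\mid\cS)$ the \emph{information} of the reveal.

\begin{lemma}
\label{lem:reveal}
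A reveal does not decrease $\Phi$.
For every index set $J$ containing the support of $\Lambda$,
\begin{align}
\E[E'_{JJ}\mid\cS]&\preceq(E_{JJ}^{-1}+\Lambda_{JJ})^{-1},\label{eq:update}\\
\mathsf I(z;o\mid\cS)&\ge\frac12\,\E\log\frac{\prod_{i\in J}\nu_i/\nu_i'}{\det(I+\Lambda_{JJ}E_{JJ})}.\label{eq:info}
\end{align}
\end{lemma}

\begin{proof}
The observation $o$ is independent of $\cS$.
Hence $\mathsf h(y',O\mid C)\ge\mathsf h(y',O\mid C,o)=\mathsf h(y,O\mid C)$.

Now condition on $\cS$ and restrict all vectors and matrices to $J$.
Let $h$ be the vector of best predictors of $\xi$, so that $e=\xi-h$ has second moment $E$.
For any matrix $B$ and any fixed value of $o$, the coordinates of $h+B(o-\Lambda^{1/2}h)$ lie in $\cF$.
This predictor has residual $e-B(\Lambda^{1/2}e+g)$, whose second moment is
\begin{equation}
\label{eq:affine}
(I-B\Lambda^{1/2})E(I-B\Lambda^{1/2})^T+BB^T.
\end{equation}
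In the semidefinite order, \eqref{eq:affine} is minimized by $B=E\Lambda^{1/2}(I+\Lambda^{1/2}E\Lambda^{1/2})^{-1}$, with value $(E^{-1}+\Lambda)^{-1}$.
Given $o$, the vectors $\xi$ and $\xi'$ differ by a constant.
This proves~\eqref{eq:update}.

Finally, $o$ is Gaussian with covariance $\diag(\nu_i/\nu_i')$.
The vector $o-\Lambda^{1/2}h$ has second moment $I+\Lambda^{1/2}E\Lambda^{1/2}$, and $h$ is a function of $z$.
The Gaussian maximum-entropy bound on $\mathsf h(o\mid z,\cS)$ gives~\eqref{eq:info}.
\end{proof}

The map $E\mapsto(E^{-1}+\Lambda)^{-1}$ is monotone and concave, being the minimum of the maps~\eqref{eq:affine}.
The map $E\mapsto\log\det(I+\Lambda E)$ is also monotone and concave.
By Jensen's inequality and~\eqref{eq:update}, a reveal supported in $T$ preserves~\eqref{eq:inv}.
Likewise, \eqref{eq:inv} implies that for all $0<\nu_i'\le\nu_i$,
\begin{equation}
\label{eq:top}
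\frac12\,\E\log\frac{\prod_{i\in T}\nu_i/\nu_i'}{\det(I+\Lambda_{TT}E_{TT})}\ \ge\ \sum_{i\in T}\big(\psi(\nu_i)-\psi(\nu_i')\big).
\end{equation}
Here we used $1+(1/\nu'-1/\nu)\frac{\nu}{1+p\nu}=\frac{\nu}{\nu'}\cdot\frac{1+p\nu'}{1+p\nu}$ in each coordinate.

\subsection{Exchanging a Weak Direction with the Top Directions}

\begin{lemma}
\label{lem:exchange}
Consider a state that satisfies~\eqref{eq:inv} and has $\nu_1=\dots=\nu_r=\nu_j=t$ for some $j>r$.
Let $c>0$ and $t'=t/(1+c)$.
We can rotate the columns of $O$ indexed by $T\cup\{j\}$, and then lower $\nu_j$ to $t'$ by a reveal, so that the new state satisfies~\eqref{eq:inv}.
Moreover, there is a random variable $q\in[1,1+c]$ such that:
\begin{enumerate}
\item[(i)] $\Phi'-\Phi\ge r\big(\psi(t)-\psi(t')-\frac12\E\log q\big)$;
\item[(ii)] the information of the reveal is at least $\frac12\E\log q$;
\item[(iii)] $\E\log q\le c\,(1-\E[E'_{jj}]/t')$.
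\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The rotation.}
Let $J=T\cup\{j\}$, let $V$ be the span of the columns $O_J$, and let $\cW=(C,y,O_{J^c})$.
Note that $O_{J^c}$ determines $V$.
The vector $O_J\xi_J$ is isotropic on $V$, so the law of $(x,z,O_J\xi_J)$ given $\cS$ depends only on $\cW$.
The operator $\cE=O_JE_{JJ}O_J^T$ on $V$ is therefore a function of $\cW$.
Define the following commuting operators on $V$:
\[
Y=\cE^{-1}-I/t\succeq0,\qquad M_a=I+aY,\qquad Q=M_tM_{t'}^{-1}.
\]
They are functions of $\cW$, and $I\preceq Q\preceq(1+c)I$.
Let $u$ be column $j$ of $O$, and set
\[
q=u^TQu,\qquad\tilde u=Q^{1/2}u/\sqrt q.
\]
Replace column $j$ by $\tilde u$.
Replace the columns in $T$ by a uniformly random orthonormal basis of $V\cap\tilde u^\perp$, and add the fresh randomness used to $\cS$.
By isotropy on $V$, the result is again a state.
Then lower $\nu_j$ to $t'$.

\emph{The invariant.}
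For a unit vector $b\in V$ and $a>0$, let $S(b,a)$ be the compression to $V\cap b^\perp$ of
\[
Y-\frac{a\,Ybb^TY}{b^TM_ab}.
\]
By the Schur complement formula, the compression to $V\cap b^\perp$ of $\big(Y+(I-bb^T)/t+bb^T/a\big)^{-1}$ is $(S(b,a)+I/t)^{-1}$.
Thus the old block $E_{TT}$ represents the operator $(S(u,t)+I/t)^{-1}$.
By~\eqref{eq:update}, the new block is bounded in conditional expectation by $(S(\tilde u,t')+I/t)^{-1}$, written in the new basis.

We claim that $S(u,t)$ and $S(\tilde u,t')$ have the same eigenvalues.
For $\theta\ge0$, consider the determinant of
\[
I+Y\big(\theta(I-bb^T)+a\,bb^T\big)=M_\theta+(a-\theta)Ybb^T.
\]
Evaluating the left side by blocks and the right side as a rank-one update gives
\begin{equation}
\label{eq:det}
\det\big(I+\theta S(b,a)\big)=\det M_\theta\cdot\frac{b^TM_aM_\theta^{-1}b}{b^TM_ab}.
\end{equation}
The right side depends on $(b,a)$ only through the direction of $M_a^{1/2}b$.
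The claim follows because $M_{t'}^{1/2}\tilde u$ is a multiple of $M_t^{1/2}u$.
Averaging over the random basis now gives
\[
\E[E'_{TT}]\ \preceq\ \frac{\E\tr E_{TT}}{r}\,I\ \preceq\ \frac{t}{1+pt}\,I,
\]
which is~\eqref{eq:inv} for the new state.

\emph{Part (i).}
By the chain rule,
\[
\Phi=\mathsf h(y,O_{J^c}\mid C)+\mathsf h(u\mid\cW)+\mathsf h(O_T\mid\cW,u).
\]
The rotation leaves the first term unchanged and raises the third to its maximum value, zero.
Since $Q$ is a function of $\cW$, (F3) shows that the second term changes by
\[
\E\Big[\tfrac12\log\det Q-\tfrac{r+1}{2}\log q\Big]=\tfrac12\,\E\log\frac{\det Q}{q}-\tfrac r2\,\E\log q.
\]
Applying~\eqref{eq:det} to $S=S(u,t)$ with $\theta=t$ and $\theta=t'$ gives
\[
\frac{\det Q}{q}=\frac{\det(I+tS)}{\det(I+t'S)}=\frac{(t/t')^r}{\det\big(I+(1/t'-1/t)E_{TT}\big)}.
\]
By~\eqref{eq:top}, half the expected logarithm of this ratio is at least $r(\psi(t)-\psi(t'))$.
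The reveal does not decrease $\Phi$, so (i) follows.

\emph{Parts (ii) and (iii).}
Let $e=\tilde u^T\cE\tilde u$ and $\ell=1/t'-1/t=c/t$.
Since $M_t=t\cE^{-1}$, we have $Q^{-1}=(t'/t)(I+\ell\cE)$.
Also $\tilde u^TQ^{-1}\tilde u=1/q$.
Therefore
\[
q=\frac{t/t'}{1+\ell e}=1+c\Big(1-\frac1{t'}\cdot\frac{e}{1+\ell e}\Big).
\]
Apply Lemma~\ref{lem:reveal} with the index set $\{j\}$.
The first expression for $q$ and~\eqref{eq:info} give (ii).
The second expression, \eqref{eq:update}, and $\log q\le q-1$ give (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:main}

Fix $c>0$ and $0<\beta\le\mu_D$.
For $j=r+1,\dots,D$ in turn, lower all variances in $T$ to $\mu_j$ by a reveal, and then apply Lemma~\ref{lem:exchange} with $t=\mu_j$.
Call the resulting variable $q_j$.
Finally, lower the variances in $T$ to $\beta$.
The invariant~\eqref{eq:inv} holds throughout.

Initially, $\Phi\ge\frac D2\log(2\pi e\sigma^2)-G$.
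In every state $y=\E[x-\sqrt\eta\,\zeta\mid\cS]$, so $\E\|y\|^2\le D(\sigma^2+\mu_1)$ and
\[
\Phi\le\mathsf h(y)\le\tfrac D2\log\big(2\pi e(\sigma^2+\mu_1)\big).
\]
The total increase of $\Phi$ is thus at most $G_\sigma=G+\frac D2\log(1+\mu_1/\sigma^2)$.
Summing Lemma~\ref{lem:exchange}(i) over $j$ gives
\begin{equation}
\label{eq:master}
\frac{G_\sigma}{r}+\frac12\sum_{j>r}\E\log q_j\ \ge\ \sum_{j>r}\Big(\psi(\mu_j)-\psi\Big(\frac{\mu_j}{1+c}\Big)\Big).
\end{equation}

\emph{Part (a).}
The randomness used in each rotation is independent of $z$ and the current $\cS$.
By the chain rule, the informations of all the reveals sum to at most the entropy of $z$, which is at most $R$.
By~\eqref{eq:info} and~\eqref{eq:top}, the lower bounds for the reveals supported in $T$ telescope.
Together with Lemma~\ref{lem:exchange}(ii), this gives
\[
R\ \ge\ \sum_{i\le r}\big(\psi(\mu_i)-\psi(\beta)\big)+\frac12\sum_{j>r}\E\log q_j.
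\]
Adding~\eqref{eq:master} eliminates the $q_j$.
Letting $\sigma\to\infty$, $c\to\infty$, and $\beta\to0$, we obtain $R+G/r\ge\sum_j\psi(\mu_j)=\gamma(\tau_r)$.

\emph{Part (b).}
After step $j$, column $j$ and its variance never change.
By~\eqref{eq:update}, later reveals can only decrease $\E[E_{jj}]$.
In the final state, the variables $\xi_j/\sqrt{\nu_j}$ are centered and orthonormal.
The centered square-integrable members of $\cF$ form a space of dimension at most $m$.
Hence $\sum_j(1-E_{jj}/\nu_j)\le m$ in that state, and every term is nonnegative.
Lemma~\ref{lem:exchange}(iii) now gives $\sum_{j>r}\E\log q_j\le cm$.

For the right side of~\eqref{eq:master}, we have
\[
\psi(t)-\psi\Big(\frac t{1+c}\Big)=-\frac12\log\Big(1-\frac c{1+c}\cdot\frac{pt}{1+pt}\Big)\ge\frac12\cdot\frac c{1+c}\cdot\frac{t}{t+\tau_r}.
\]
Write $d_r=\sum_{j>r}\mu_j/(\mu_j+\tau_r)$.
Letting $\sigma\to\infty$ in~\eqref{eq:master} yields
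\[
\frac{2G}{r}\ge\frac{c}{1+c}\,d_r-cm.
\]
If $m\ge d_r$ there is nothing to prove.
Otherwise, choose $1+c=\sqrt{d_r/m}$, or let $c\to\infty$ if $m=0$.
This gives $2G/r\ge(\sqrt{d_r}-\sqrt m)^2$. \qed

\medskip
The proof used only three facts about $C$: that $\mathsf I(C;v,U)\le G$, that $C$ is independent of the example given $(v,U)$, and that $\E[E]\preceq\eps I$ initially.
To obtain the remark after Theorem~\ref{thm:lower}, draw the seed conditionally on success for the given $P$.
This conditional law has relative entropy at most $\log(1/\pi)$ with respect to the original law of the seed.
Hence $\mathsf I(C;v,U)\le G+\log(1/\pi)$, and Proposition~\ref{prop:delta} gives the bound on $E$.

\section{GUARANTEES FOR THE MATCHING METHODS}
\label{app:upper}

The class $\cF$ contains the constants, so we predict the centered targets $\langle f,\bar\phi\rangle$ with $\|f\|\le1$.
By \emph{root error} we mean the root mean squared error over both the example and the seed.

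\subsection{Oblivious Real Features}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $z=W\phi(x)$, where $W$ is a standard Gaussian matrix with $m$ rows.
Work in the eigenbasis of $\Sigma$.
The best affine predictor of $\bar\phi$ has error matrix
\[
S_m=\Sigma-\Sigma W^T(W\Sigma W^T)^{+}W\Sigma.
\]
It vanishes once $m$ reaches the rank of $\Sigma$, so we may assume that the rank exceeds all values of $m$ used below.
For $m\ge3$, put $\kappa_m=\E[\tr S_{m-1}]/(m-2)$.
This sequence is nonincreasing.

Let $w_j$ be the columns of $W$, and let $B_j=\sum_{l\ne j}\mu_lw_lw_l^T$.
For $\mu_j>0$, the Sherman--Morrison formula gives $(S_m)_{jj}=(1/\mu_j+w_j^TB_j^{-1}w_j)^{-1}$.
Adding an independent copy of $\mu_jw_jw_j^T$ to $B_j$ gives a matrix $B\succeq B_j$.
This matrix is independent of $w_j$ and has the rotation-invariant law of $W\Sigma W^T$.
Thus
\[
\E\frac1{w_j^TB_j^{-1}w_j}\ \le\ \E\frac1{\|w_j\|^2}\cdot\E\frac1{(B^{-1})_{mm}}=\frac{\E\tr S_{m-1}}{m-2}=\kappa_m,
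\]
because $1/(B^{-1})_{mm}$ is distributed as the residual variance of the last feature after regression on the others.
Jensen's inequality gives $\E(S_m)_{jj}\le\mu_j\kappa_m/(\mu_j+\kappa_m)$.
Flipping the signs of columns shows that $\E S_m$ is diagonal.
Since $\mu_1\tau/(\mu_1+\tau)=\eps$, it suffices to reach $\kappa_m\le\tau$.

Summing over $j$ gives $\kappa_{m+1}\le\kappa_md(\kappa_m)/(m-1)$.
Let $m_0=\lceil d\rceil+2$ and $l=\lceil\sqrt{2dL}+2L\rceil$, so that $\kappa_{m_0}\le\tr\Sigma$ and $l^2\ge2L(d+l)$.
If $\kappa_{m_0+l}>\tau$, then $d(\kappa_m)\le d$ at every step, and
\[
\kappa_{m_0+l}\le\tr\Sigma\prod_{i=1}^l\frac d{d+i}\le\tr\Sigma\cdot\exp\Big(\frac{-l^2}{2(d+l)}\Big)\le e^{-L}\tr\Sigma\le\tau.
\]
This is a contradiction, so $m=m_0+l$ suffices.
\end{proof}

\subsection{Oblivious Codes}

\begin{lemma}
\label{lem:bin}
Let $\phi$ be a random vector with covariance $\Sigma$ that satisfies~\eqref{eq:lev} for some $\tau,L>0$, with $d=d(\tau)$.
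Let $e^R$ be an integer with $R\ge\gamma(\tau)+4\sqrt{dL}+4L$.
There is an $R$-nat code, depending only on $\tau$, $R$, and the seed, with the following property.
A decoder that knows $\E\phi$ and $\Sigma$ recovers $\phi+\sqrt\tau g$ except with probability $4e^{-L}$, where $g\sim\cN(0,I)$ is independent of $\phi$.
\end{lemma}

\begin{proof}
The seed is a unit-intensity Poisson process of pairs $(y_i,t_i)$, with $y_i$ in the feature space and $t_i>0$.
Each point carries an independent uniform label from a set of size $e^R$.
Let $f_1$ be the density of $\cN(\phi,\tau I)$, and let $f_0$ be that of $\cN(\E\phi,\Sigma+\tau I)$.
The encoder finds the point that minimizes $t_i/f_1(y_i)$ and outputs its label.
The decoder returns the point with that label which minimizes $t_i/f_0(y_i)$.

Condition on $\phi$.
By the mapping theorem for Poisson processes, the encoder's point $y$ has density $f_1$, and its score $X=t/f_1(y)$ is an independent standard exponential.
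Write $y=\phi+\sqrt\tau g$.
Given this point, the others form a Poisson process on the region of larger scores.
The region that beats it in the decoder's order has volume $t/f_0(y)=Xf_1(y)/f_0(y)$.
So, given $\phi$ and $y$, the decoder fails with probability at most $e^{-R}f_1(y)/f_0(y)$.

With $\ell=\bar\phi^T(\Sigma+\tau I)^{-1}\bar\phi$, we have
\[
\log\frac{f_1(y)}{f_0(y)}=\gamma(\tau)+\tfrac12\big(\ell-g^T\Sigma(\Sigma+\tau I)^{-1}g\big)+\sqrt\tau\,\bar\phi^T(\Sigma+\tau I)^{-1}g.
\]
Given $\phi$, the last term is a centered Gaussian with variance at most $\ell$.
By~\eqref{eq:lev}, (F1), and the Gaussian tail bound, the whole expression is at most $\gamma(\tau)+4\sqrt{dL}+3L$ except with probability $3e^{-L}$.
The claim follows.
\end{proof}

We handle failures by clipping.
Suppose a target $X$ has $\E X^4\le3(\tr\Sigma)^2$, and a predictor agrees with an ideal predictor except with probability $\pi_0=5e^{-L}$.
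Clip it to $[-a,a]$, where $a=\pi_0^{-1/4}\sqrt{\tr\Sigma}$.
Clipping is a contraction, and it moves $X$ by at most $\sqrt{\E X^4}/a$ in $L^2$.
The root error therefore exceeds the ideal root error by at most
\begin{equation}
\label{eq:clip}
\sqrt{\E X^4}/a+2a\sqrt{\pi_0}\ \le\ 4\pi_0^{1/4}\sqrt{\tr\Sigma}\ \le\ \delta\sqrt\eps.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Gaussian vectors satisfy the fourth-moment condition, and they satisfy~\eqref{eq:lev} by (F1).
Apply Lemma~\ref{lem:bin}.
The ideal predictor $\Sigma(\Sigma+\tau I)^{-1}(\bar\phi+\sqrt\tau g)$ has error matrix $\tau\Sigma(\Sigma+\tau I)^{-1}\preceq\eps I$.
Now use~\eqref{eq:clip}.
\end{proof}

\subsection{Data-Dependent Features}

\begin{lemma}
\label{lem:summary}
Let the columns of $U_N$ be the top $N$ eigenvectors of $\Sigma$, and let $\tau,\eta>0$ and $L\ge1$.
There is a summary of size
\[
G\le N\Big(\gamma(\tau)+\frac{\tau(\sqrt{d(\tau)}+\sqrt N+2)^2}{2\eta^2}\Big)+\log(5L)
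\]
which, except with probability $e^{-L}$, specifies a matrix $W$ with $\|\Sigma^{1/2}(W-U_N)\|\le\eta$.
\end{lemma}

\begin{proof}
Define $\sigma$ by $\sigma\sqrt\tau(\sqrt{d(\tau)}+\sqrt N+2)=\eta$, and let $G_0=N\gamma(\tau)+N/(2\sigma^2)$.
The seed lists $\lceil4Le^{G_0}\rceil$ independent matrices with $\cN(0,\sigma^2)$ entries.
The summary is the index of one that satisfies the required inequality, if there is one.
It suffices to show that each matrix does so with probability at least $e^{-G_0}/4$.

Consider the law of $W=U_N+Z$, where the columns of $Z$ are independent with law $\cN(0,\sigma^2\tau(\Sigma+\tau I)^{-1})$.
By (F2), $\|\Sigma^{1/2}Z\|\le\eta$ with probability at least $1/2$.
By the symmetry $Z\mapsto-Z$, this event holds together with $\tr(U_N^TZ)\le0$ with probability at least $1/4$.
On the joint event, the log-density of this law relative to that of a listed matrix is
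\[
N\gamma(\tau)+\frac{\|U_N+Z\|_F^2-\tr\big(Z^T(I+\Sigma/\tau)Z\big)}{2\sigma^2}\ \le\ G_0.
\]
A change of measure completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c) and (d)]
Apply Lemma~\ref{lem:summary} with $\eps$ in place of $\tau$ and with $\eta=\delta\sqrt\eps$.
Since $1\le N\le2d(\eps)\le4\gamma(\eps)$, the summary has the stated size.

For (c), use the seed to select at most $\lceil\rho(\eps)\rceil$ indices from $\{1,\dots,N\}$, including $j$ with probability $1-\eps/\mu_j$.
To do this, lay intervals of these lengths end to end and keep those hit by a uniformly shifted integer grid.
Output the selected coordinates of $W^T\phi$, and use their centered values as estimates of the corresponding principal coordinates.
If $W=U_N$, the expected error matrix is $\diag(\min\{\mu_j,\eps\})$.
Using the actual $W$ adds at most $\eta$ to the root error.
If the summary fails we predict zero, which adds at most $\sqrt{\mu_1e^{-L}}\le\delta\sqrt\eps$.

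For (d), let $\Pi=\diag(1/\eps-1/\mu_j)_{j\le N}$.
Since $\mu_N>\eps$, a successful summary gives $\Cov(W^T\phi)\preceq(1+\delta)^2\diag(\mu_j)_{j\le N}$.
Given $W$, apply Lemma~\ref{lem:bin} to the Gaussian vector $\Pi^{1/2}W^T\phi$, with noise variance one.
This vector has effective dimension at most $N$ and information gain at most $w(\eps)+\delta N$, which gives the stated $R$.
Estimate the top $N$ principal coordinates by $\eps\Pi^{1/2}(\Pi^{1/2}W^T\bar\phi+g)$.
If $W=U_N$, the error matrix is again $\diag(\min\{\mu_j,\eps\})$.
Since $\|\eps\Pi\|\le1$, using the actual $W$ adds at most $\eta$ to the root error.
The total failure probability is at most $5e^{-L}$, so~\eqref{eq:clip} completes the proof.
\end{proof}

\section{PROOFS FOR SECTION~\ref{sec:revisit}}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
If $N(2\eps)=0$, the lower bound is trivial.
Otherwise take $r=\min\{s,N(2\eps)\}$, so that $\tau_r\le2\eps$.
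Theorem~\ref{thm:lower} gives $G+sR\ge G+rR\ge r\gamma(2\eps)$.
By~\eqref{eq:classical}, we also have $G+sR\ge sw(2\eps)$.
Averaging the two gives the lower bound.

For the upper bound, use Theorem~\ref{thm:upper} at error level $\eps/2$ with $\delta=1/5$.
If $s\le N(\eps/2)$, part (b) gives memory $O(s\gamma(\eps/2)+sL)$.
Otherwise use part (d), together with $N(\eps/2)\le2w(\eps/4)/\log2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\int_0^\infty(1+u^\alpha)^{-1}du=c_\alpha$ and $\int_0^\infty\log(1+u^{-\alpha})\,du=\alpha c_\alpha$.
Comparing sums with integrals gives
\[
d(\eps)\sim c_\alpha n,\qquad\gamma(\eps)\sim\frac{c_\alpha\alpha n}{2},\qquad\rho(\eps)\sim\frac{\alpha n}{\alpha+1},\qquad w(\eps)\sim\frac{\alpha n}{2}.
\]
Replacing $\eps$ by $a\eps$, for a constant $a$, multiplies each of these by $a^{-1/\alpha}$.

If $G=o(n^2)$, apply Theorem~\ref{thm:lower} with $r=\lceil\theta n\rceil$ for a fixed $\theta\in(0,1)$.
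Then $G/r=o(n)$ and $\tau_r/\eps\to1/(1-\theta^\alpha)$.
The sum in part (b) is at least $d(\tau_r)-r$.
Letting $\theta\to0$ gives the lower bounds on $m$ and $R$.
If $s=o(n)$, take $r=s$ to bound $M^*$.
The remaining lower bounds follow from~\eqref{eq:classical}.

For the upper bounds, apply Theorem~\ref{thm:upper} at error level $\eps/(1+2\delta)^2$ with $\delta$ fixed.
Then $L=O(\log n)$.
Parts (c) and (d) have $G=O(n^2)$, which is $o(sn)$ when $s/n\to\infty$.
Finally, let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spiked}]
For each fixed $a>0$, the hypotheses give $d(a\eps)\sim H/a$ and $\gamma(a\eps)\sim H/(2a)$.
With $r=\min\{s,N\}$ we have $\tau_r/\eps\to1$, so Theorem~\ref{thm:lower} gives the lower bound.
For $s\le N$, the upper bound follows from Theorem~\ref{thm:upper}(b) at error level $\eps/(1+\delta)^2$, on letting $\delta\to0$.

For $s>N$, fix $a>0$ and $\delta<1/3$.
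Lemma~\ref{lem:summary} with $\tau=a\eps$ and $\eta=(1-3\delta)\sqrt\eps$ gives
\[
G\le\frac{NH}{2}\Big(\frac1a+\frac1{(1-3\delta)^2}+o(1)\Big).
\]
Encode $W^T\phi$ by Lemma~\ref{lem:bin} with noise variance $\delta^2\eps$.
Its covariance is at most $4\mu_1I$, so $R=O(NL)$ and $sR=o(NH)$.
Use the decoded vector, centered, as the estimate of the top principal coordinates.
By~\eqref{eq:clip}, the root error is at most $\sqrt{\mu_{N+1}}+\eta+2\delta\sqrt\eps$, which is eventually at most $\sqrt\eps$.
Now let $a\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\bar x=x-v$ and $f_a(x)=(a^T\bar x)\,e^{-\|\bar x\|^2/2}$.
This is the derivative of $k(x,v)$ with respect to $v$ in direction $a$, so its RKHS norm is $\|a\|$.
In the eigenbasis of the data, a unit vector $a$ satisfies
\[
\E\big[(a^T\bar x)^2(\|\bar x\|^2-t)^2\big]=\sum_ia_i^2\mu_i\Big(2\sum_j\mu_j^2+8\mu_i^2\Big)\le10\mu_1\sum_j\mu_j^2.
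\]
The function $u\mapsto e^{-u/2}$ is $\frac12$-Lipschitz on $[0,\infty)$.
So $f_a$ is within $2(\mu_1\sum_j\mu_j^2)^{1/2}$ of $e^{-t/2}a^T\bar x$ in $L^2(P)$.
Multiplying a predictor of $f_a$ by $e^{t/2}$ proves the first claim.

Let $\mu'$ be the spectrum of the Gaussian kernel on $P$.
As $a$ ranges over the eigenbasis, the functions $f_a$ are orthonormal in the RKHS.
Under $P$ they are centered and uncorrelated, with variances
\[
\frac{\mu_j}{1+2\mu_j}\prod_i(1+2\mu_i)^{-1/2}\ \ge\ e^{-3t}\mu_j.
\]
By the min--max principle, $\mu_j'\ge e^{-3t}\mu_j$.
Also $\sum_j\mu_j'=1-\E k(x,x')\le t$, where $x'$ is an independent copy of $x$.
Hence $\sum_j|\mu_j'-\mu_j|\le2t(1-e^{-3t})\le6t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lprff}]
(a) For one-dimensional Gaussian data with variance $\mu_j$, the eigenvalues of $K$ have the form $a_jb_j^{\,l}$, $l\ge0$, with $a_j\le1$ and $b_j\le\mu_j$ \citep[Section~4.3.1]{rasmussen}.
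In $D$ dimensions the eigenvalues are products of these, and so are at most $\prod_j\mu_j^{l_j}$.
Since $(6\eps)^2\le\eps$, at most $N+1$ of them exceed $\eps$.

(b) Here $t\le1$ and $\mu_1\sum_j\mu_j^2\le36\eps^2$.
Proposition~\ref{prop:gauss} gives $\eps'\le e(1+12\sqrt\eps)^2\eps\le3\eps$.
Apply Theorem~\ref{thm:lower}(a) with error $3\eps$ and $r=\min\{s,N\}$, so that $\tau_r=6\eps$.
Then
\[
G+sR\ \ge\ r\gamma(6\eps)\ \ge\ \frac r2\sum_{j>N}\frac{\mu_j}{7\eps}\ =\ \frac r{28\eps}.
\]

(c) We use the sampling argument of \citet{rahimi08}.
Let $w\sim\cN(0,I)$, and let $a$ be uniform on $[0,2\pi]$.
Every $f$ with $\|f\|\le1$ can be written as $f(x)=\E[\beta(w,a)\sqrt2\cos(w^Tx+a)]$ with $\E\beta^2\le1$.
Let $z_i\in\{\pm\sqrt2\}$ be the unbiased stochastic rounding of $\sqrt2\cos(w_i^Tx+a_i)$.
For every $x$, the linear model $\frac1m\sum_i\beta(w_i,a_i)z_i$ has mean $f(x)$ and variance at most $2/m$.
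So $m=\lceil2/\eps\rceil$ features have error at most $\eps$.
Their memory is $sm\log2\le1.4\,s/\eps$, which is less than $40$ times the bound in (b) when $s\le N$.
\end{proof}

\end{document}
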